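# Initial Segments of Typical Qubit Strings: The Exact Range of the Quantum Brudno Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Brudno theorem says that pure strings in suitable typical subspaces of an ergodic source have a quantum Kolmogorov complexity rate close to the entropy rate $s$. We determine how far it extends to initial segments. Every ergodic qubit source has typical subspaces in which the first $m$ qubits of every pure $n$-qubit string have approximation-scheme complexity $ms+o(n)$, and finite-accuracy complexity between $\max\{0,2m-n\}s-o(n)$ and $ms+o(n)$. The second range is optimal. For a Bernoulli source, every sequence of typical subspaces contains strings that realize any prescribed rate within these bounds which is nondecreasing in $m/n$ and nonincreasing in the error tolerance. For a computable ergodic source with $s>0$, the finite-accuracy complexity of the segments of a random typical string jumps from $O(\log n)$ to $ms+o(n)$ as $m/n$ passes $1/2$. An example shows that computability is needed here.

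## 1. Introduction

Brudno's theorem [1] states that almost every sequence emitted by a classical ergodic source has algorithmic complexity per symbol equal to the entropy rate $s$. It therefore describes how complexity accumulates along a string. If a typical string of length $n$ is cut after $m$ symbols, the first piece has complexity $ms+o(n)$, wherever the cut is made.

Benatti, Krüger, Müller, Siegmund-Schultze and Szkoła [2] proved a quantum counterpart for two versions of the qubit complexity of Berthiaume, van Dam and Laplante [3]. The finite-accuracy complexity $QC^\delta$ allows a fixed error $\delta$ in the output. The approximation-scheme complexity $QC^{\searrow0}$ asks for one program that works at every accuracy. For every ergodic quantum source, they constructed typical subspaces all of whose pure states have both complexities close to $ns$. They attribute the weaker form of their statement to the lack of a natural concatenation of qubits.

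A qubit string can, however, always be cut. Its initial segments are its reduced density matrices, and both complexities are defined for them. We ask what the quantum Brudno theorem becomes for these segments.

The two complexities give different answers. For $QC^{\searrow0}$, the typical subspaces can be chosen so that the classical law $ms+o(n)$ holds. For $QC^\delta$, we obtain the lower bound $(2m-n)s-o(n)$. The loss reflects superdense coding [4]: each qubit that is cut off can conceal two bits.

Our main result is that, apart from monotonicity and the upper bound $ms+o(n)$, this is the only constraint. Every function of $m/n$ and $\delta$ that these conditions allow is the complexity rate of the segments of typical strings. For Bernoulli sources, such strings are found in every sequence of typical subspaces. The complexity may stay constant over long stretches, jump by an amount proportional to $n$ within $o(n)$ qubits, or vary continuously with $\delta$. We also determine the behaviour of a random typical string of a computable source.

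Initial segments of infinite qubit sequences were studied by Nies and Scholz [5] and Bhojraj [6], in connection with randomness tests. The closest technical work is that of Jain, Radhakrishnan and Sen [7] and of Bab Hadiashar and Nayak [8]. They showed that certain ensembles of highly mixed states cannot be compressed without shared entanglement, although their Holevo quantity is small. Our Lemma 2 is a variant of that phenomenon. The new task is to prescribe the complexities of all segments of one pure typical string at once, with matching upper and lower bounds.

The jumps are a form of locking, which is known for the entanglement of purification [9]. The jump of a random string recalls Page's theorem [10], and a transition of this kind has been discussed for circuit complexity [11]. A classical model for our type of classification is the description of Kolmogorov's structure functions in [12].

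Section 2 fixes the notation for sources, and Section 3 states the results. Section 4 collects what we need about quantum Turing machines. Section 5 contains the proofs.

## 2. Ergodic Quantum Sources

Let $\mathcal H_n=(\mathbb C^2)^{\otimes n}$. A *source* is a shift-invariant state $\Psi$ of the two-sided qubit chain, with density matrices $\rho^{(n)}$ on $\mathcal H_n$. Its entropy rate is $s=\lim_n S(\rho^{(n)})/n$, with logarithms to base 2. The source is

- *ergodic* if it is extremal among shift-invariant states,
- *Bernoulli* if $\rho^{(n)}=\rho^{\otimes n}$,
- *computable* if the entries of $\rho^{(n)}$ can be computed from $n$ to any accuracy.

A sequence of projectors $q_n$ on $\mathcal H_n$ is *$\Psi$-typical* if $\Psi(q_n)\to1$. For a vector or density matrix $\psi$ on $\mathcal H_n$, we write $\psi[m]$ for its reduced density matrix on the first $\lfloor m\rfloor$ sites. The trace distance $\|\cdot\|_{\rm Tr}$ is half the trace norm, and $\|\cdot\|$ applied to operators is the operator norm.

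We use two known results.

**(S) Strong converse** ([13]; see [2, Sect. 5.1]). If $\Psi$ is ergodic with entropy rate $s$, $\varepsilon>0$, and $p_n$ are projectors with $\operatorname{Tr}p_n\le2^{n(s-\varepsilon)}$, then $\Psi(p_n)\to0$.

**(U) Universal typical subspaces** ([14]; see [2, Sect. 5.2]). For $s\ge0$ and $\varepsilon>0$, there is a computable sequence of projectors $Q^{(n)}$, with $\operatorname{Tr}Q^{(n)}\le2^{n(s+\varepsilon)}$ for large $n$, that is typical for every ergodic source of entropy rate at most $s$.

## 3. Main Theorems

The definitions of the two complexities are recalled in Section 4.

**Theorem 1 (Uniform Bounds).** *Let $\Psi$ be an ergodic source with entropy rate $s$. There is a $\Psi$-typical sequence $q_n$ such that, for every $0<\delta<1$,*
$$QC^{\searrow0}(\psi[m])=ms+o(n),\tag{1}$$
$$(2m-n)s-o(n)\le QC^\delta(\psi[m])\le ms+o(n),\tag{2}$$
*uniformly in the unit vectors $\psi\in\operatorname{ran}q_n$ and in $1\le m\le n$.*

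Call a function $f$ on $(0,1)^2$ *admissible* if $f(t,\delta)$ is nondecreasing in $t$, nonincreasing in $\delta$, and
$$\max\{0,2t-1\}\,s\le f(t,\delta)\le ts.$$
Such a function is continuous almost everywhere. A sequence of unit vectors $\psi_n\in\mathcal H_n$ has *profile* $f$ if, for almost all $(t,\delta)$,
$$\lim_{n\to\infty}\frac1n\,QC^\delta(\psi_n[tn])=f(t,\delta).\tag{3}$$

**Theorem 2 (All Admissible Profiles Occur).** *Let $\Psi$ be a Bernoulli source with entropy rate $s$, let $q_n$ be any $\Psi$-typical sequence, and let $f$ be admissible. Then there are unit vectors $\psi_n\in\operatorname{ran}q_n$, for large $n$, such that (3) holds at every continuity point of $f$.*

**Corollary 1 (Classification).** *For every ergodic source, the $q_n$ of Theorem 1 can be chosen so that the profiles of sequences of unit vectors $\psi_n\in\operatorname{ran}q_n$ are, up to null sets, exactly the admissible functions.*

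Theorem 2 also applies to the projectors constructed in [2], for any ergodic source. They are obtained from universal projectors by removing subspaces of exponential growth rate less than $s$. By (U) and (S), they are therefore also typical for a Bernoulli source of entropy rate $s$.

**Theorem 3 (Random Typical Strings).** *Let $\Psi$ be ergodic with $s>0$, and let $q_n$ be $\Psi$-typical. Let $\psi_n$ be the normalization of $q_n\sqrt{\rho^{(n)}}\,\gamma$, where $\gamma$ is a standard complex Gaussian vector in $\mathcal H_n$. Fix $0<\delta<1$.*

*(a) If $0<t<1/2$ and $\Psi$ is computable, then $QC^\delta(\psi_n[tn])=O(\log n)$ with probability tending to one.*

*(b) If $1/2<t<1$, then $\frac1nQC^\delta(\psi_n[tn])\to ts$ in probability.*

Thus, for a computable ergodic source of positive entropy rate, no choice of typical subspaces makes (1) true with $QC^\delta$ in place of $QC^{\searrow0}$. The last result shows that the hypotheses "Bernoulli" in Theorem 2 and "computable" in Theorem 3(a) cannot simply be omitted.

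**Proposition 1 (An Exceptional Source).** *There are an ergodic source with $s=1/2$ and a typical sequence $q_n$ such that, for every $0<\delta<1$, we have $QC^\delta(\psi[m])\ge ms-o(n)$ uniformly in the unit vectors $\psi\in\operatorname{ran}q_n$ and in $m\le n$.*

## 4. QTMs and the Complexity of Mixed Strings

### 4.1 The reference machine

We use the universal quantum Turing machine (QTM) $\mathfrak U$ and the conventions of [2, Sect. 4]. A program of length at most $c$ is a density matrix on $\mathcal H_{\le c}=\bigoplus_{j\le c}\mathcal H_j$, a space of dimension less than $2^{c+1}$. Writing $\ell(\sigma)$ for the length of $\sigma$,
$$QC^\delta(\omega)=\min\{\ell(\sigma):\|\mathfrak U(\sigma)-\omega\|_{\rm Tr}\le\delta\},$$
$$QC^{\searrow0}(\omega)=\min\{\ell(\sigma):\|\mathfrak U(k,\sigma)-\omega\|_{\rm Tr}\le1/k\text{ for all }k\in\mathbb N\}.$$
The pair $(k,\sigma)$ is encoded by writing a self-delimiting code for $k$ in front of $\sigma$. The machine has the following properties.

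**(M1)** On halting inputs, $\mathfrak U$ agrees with a quantum channel $\mathcal M$ [2, Sect. 4.2].

**(M2)** For fixed $\delta>0$, $QC^\delta(\omega)\le QC^{\searrow0}(\omega)+O(1)$ [2, Sect. 4.3].

**(M3)** Suppose an algorithm assigns to certain bit strings $w$ a channel $\mathcal D_w$ from $a(w)$ qubits to a specified number of qubits, computing its entries to any accuracy. Then, for every input state $\sigma$,
$$QC^{\searrow0}(\mathcal D_w(\sigma))\le a(w)+|w|+O(\log(|w|+2)).$$
This is the decompression procedure of [2, Sect. 5.2], applied to a unitary dilation of $\mathcal D_w$. See also [15, 16].

### 4.2 Decoding channels

Let $\mathcal R_m$ be the channel that measures the length of a qubit string and keeps its first $m$ qubits. If the string is too short, it outputs $|0\rangle^{\otimes m}$. Let $\mathcal E_{m,c}$ be the restriction of $\mathcal R_m\circ\mathcal M$ to $\mathcal H_{\le c}$, and let $\mathcal E^*_{m,c}$ be its adjoint.

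Let $\omega$ be a state of at least $m$ qubits with $QC^\delta(\omega)\le c$. Then some output of $\mathcal E_{m,c}$ is within $\delta$ of $\omega[m]$. Hence, for every projector $P$ on $\mathcal H_m$,
$$\operatorname{Tr}(\omega[m]P)-\|\mathcal E_{m,c}^*(P)\|>\delta\quad\Longrightarrow\quad QC^\delta(\omega)>c.\tag{4}$$
One source of such projectors is the following. If $\omega\ge0$ has rank at most $R$ and $\eta>0$, its spectral projector $P$ for $[\eta/R,\infty)$ satisfies
$$\operatorname{Tr}(\omega P)\ge\operatorname{Tr}\omega-\eta,\qquad P\le R\,\omega/\eta.\tag{5}$$

For the approximation scheme, fix a limit point $\mathcal E^0_{m,c}$, as $k\to\infty$, of the channels $\sigma\mapsto\mathcal R_m\mathcal M(k,\sigma)$ on $\mathcal H_{\le c}$. One exists by compactness. If $QC^{\searrow0}(\omega)\le c$, then $\omega[m]$ is exactly an output of $\mathcal E^0_{m,c}$.

**Lemma 1 (Monotonicity).** *Fix $0<\delta<\delta'$. For states $\omega$ of $n$ qubits and $m\le m'\le n$,*
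$$QC^{\delta'}(\omega[m])\le QC^\delta(\omega[m'])+O(\log n).$$

**Proof.** We use Müller's idea [16] of describing a halting time by its place in an enumeration. Let $\sigma$ be a shortest program for $\omega[m']$, with length $c\le n+O(\log n)$ and halting time $\tau$.

Suppose that the control is tested for its final state after each step. Let $A_u$ be the positive operator on $\mathcal H_{\le c}$ giving the probability that the first success occurs at step $u$. These operators are uniformly computable, $\sum_uA_u\le\mathbf1$, and $\operatorname{Tr}(\sigma A_\tau)=1$.

For each $u$, search for a rational $\theta_u\in(1/2,1)$ outside the spectrum of $A_u$. The spectral projector $P_u$ of $A_u$ for $(\theta_u,1]$ is then computable, together with its rank. We have $\sum_u\operatorname{Tr}P_u<2^{c+2}$, and $\sigma$ is supported in $P_\tau$.

Put $a=\lceil\log\operatorname{Tr}P_\tau\rceil$. Fewer than $2^{c+3-a}$ times $u$ share this value of $a$. So $\tau$ can be computed from $c$, $a$ and an index of $c+3-a$ bits. With these data and $m$, a computable channel decompresses $\sigma$ from $a$ qubits, runs $\mathfrak U$ for $\tau$ steps, and applies $\mathcal R_m$ to the output.

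By (M3), $QC^{\searrow0}(\mathcal R_m\mathfrak U(\sigma))\le c+O(\log n)$. This state is within $\delta$ of $\omega[m]$, so (M2) with tolerance $\delta'-\delta$ gives the claim. ∎

## 5. Proofs of the Main Theorems

### 5.1 Uniform bounds

**Proof of Theorem 1.** Fix an integer $K$, and put $\varepsilon=1/K$ and $b=\lfloor n/K\rfloor$. With $Q^{(b)}$ from (U), let
$$Q=(Q^{(b)})^{\otimes K}\otimes\mathbf1^{\otimes(n-Kb)}.$$
By stationarity, $Q$ is typical. For $1\le j\le K$, write $Q=Q_j'\otimes Q_j''$, where $Q_j'$ acts on the first $jb$ sites. For large $n$,
$$R_j:=\operatorname{Tr}Q_j''\le2^{(n-jb)s+\varepsilon n+K}.$$

*Upper bounds.* Let $\psi\in\operatorname{ran}Q$ be a unit vector and $j=\min\{K,\lfloor m/b\rfloor\}$. Then $m-jb\le\varepsilon n+K$. The state $\psi[m]$ is supported in the computable projector $(Q^{(b)})^{\otimes j}\otimes\mathbf1$, of rank at most $2^{ms+2\varepsilon n+K}$. By (M3) and (M2), both complexities are at most $ms+3\varepsilon n$ for large $n$.

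For the lower bounds we remove small subspaces from $\operatorname{ran}Q$. Indices $j$ with a negative threshold $c_j$ or $c_j'$ are skipped in the respective step.

*Lower bound for $QC^{\searrow0}$.* Put $c_j=\lfloor jbs-2\varepsilon n\rfloor$ and $\mathcal E=\mathcal E^0_{jb,c_j}$. As $\varphi$ runs through an orthonormal basis of $\mathcal H_{jb}$, the positive operators $\mathcal E^*(|\varphi\rangle\langle\varphi|)$ add up to $\mathbf1$. Choose basis vectors $\varphi_i$ one at a time, each reducing the common kernel of these operators. After fewer than $2^{c_j+1}$ choices, that kernel is zero. Every output of $\mathcal E$ then gives positive weight to some $\varphi_i$.

Let $X_j=\operatorname{span}\{Q_j'\varphi_i\}\otimes\operatorname{ran}Q_j''$. Then $\dim X_j\le2^{n(s-\varepsilon)+K+1}$. If $\psi\in\operatorname{ran}Q$ is orthogonal to $X_j$, then $\psi[jb]$ gives weight zero to every $\varphi_i$. Hence
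$$QC^{\searrow0}(\psi[m])>c_j\qquad(m\ge jb).$$

*Lower bound for $QC^\delta$.* Put $c_j'=\lfloor(2jb-n)s-3\varepsilon n\rfloor$ and $\mathcal E=\mathcal E_{jb,c_j'}$. Define
$$B_j=R_j\,Q\,(\mathcal E(\mathbf1)\otimes\mathbf1)\,Q,$$
so that
$$\operatorname{Tr}B_j\le2^{c_j'+1}R_j^2\le2^{n(s-\varepsilon)+2K+1}.$$
Let $Y_j$ be the spectral subspace of $B_j$ for eigenvalues above $1/n$. Its dimension is at most $n\operatorname{Tr}B_j$.

Let $\psi\in\operatorname{ran}Q$ be a unit vector orthogonal to $Y_j$. Then $\omega=\psi[jb]$ has rank at most $R_j$, and $R_j\operatorname{Tr}(\omega\,\mathcal E(\mathbf1))\le1/n$. The projector in (5), with $\eta=n^{-1/2}$, satisfies
$$\operatorname{Tr}(\omega P)\ge1-n^{-1/2},\qquad\|\mathcal E^*(P)\|\le\operatorname{Tr}(P\,\mathcal E(\mathbf1))\le n^{-1/2}.$$
By (4), $QC^\delta(\psi[m])>c_j'$ whenever $m\ge jb$ and $\delta<1-2n^{-1/2}$.

*Conclusion.* Let $q_n^K$ project onto the orthogonal complement of all $X_j$ and $Y_j$ in $\operatorname{ran}Q$. For large $n$, the removed dimension is at most $2^{n(s-\varepsilon/2)}$. By (U) and (S), $q_n^K$ is typical for every ergodic source of entropy rate $s$.

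For large $n$, its unit vectors satisfy (1) and (2) with error at most $6n/K$, for all $\delta\in[1/K,1-1/K]$. Take $q_n=q_n^{K(n)}$, with $K(n)\to\infty$ slowly enough. We can make $q_n$ typical both for $\Psi$ and for one fixed Bernoulli source of entropy rate $s$. ∎

### 5.2 A counting argument for mixed strings

We use the matrix Chernoff bound [17, Thm. 5.1.1]. If $A_v$ are independent random positive matrices of size at most $d$, with $\|A_v\|\le\theta$, then
$$\mathbb E\Big\|\sum_vA_v\Big\|\le(e-1)\Big\|\sum_v\mathbb EA_v\Big\|+\theta\ln d.$$

**Lemma 2 (Random Graphs of Functions).** *Let $X,V,T$ be finite sets. Let $M_{x,v,u}$, indexed by $X\times V\times T$, be positive operators with sum at most $\mathbf1$, on a space of dimension at most $d$, where $d\ge2$. There are sets $V(x)\subseteq V$ such that, for independent and uniformly random $x\in X$ and $h:V\to T$,*
$$\mathbb E\Bigg[1-\frac{|V(x)|}{|V|}+\Big\|\sum_{v\in V(x)}M_{x,v,h(v)}\Big\|\Bigg]\le\frac{e-1}{|T|}+2\sqrt{\frac{d\ln d}{|X||V|}}.$$

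**Proof.** Let $V(x)$ consist of those $v$ with $\sum_u\operatorname{Tr}M_{x,v,u}\le\theta$. At most $d/\theta$ pairs $(x,v)$ fail this condition, so
$$\mathbb E\big[1-|V(x)|/|V|\big]\le\frac d{\theta|X||V|}.$$
For fixed $x$, the operators $M_{x,v,h(v)}$ with $v\in V(x)$ are independent and have norm at most $\theta$. Their means add up to at most $\mathbf1/|T|$. The expected norm of their sum is therefore at most $(e-1)/|T|+\theta\ln d$. Now choose $\theta=\sqrt{d/(|X||V|\ln d)}$. ∎

For example, take $|X|=1$, $V=\{0,1\}^m$ and $T=\{0,1\}$. By (4), there are functions $h$ for which the uniform mixture of the strings $(v,h(v))$ has $QC^{1/8}\ge m-O(\log m)$. Without its last qubit, this state is maximally mixed and has complexity $O(\log m)$.

### 5.3 Construction of strings with prescribed segments

Appending a random function of earlier data thus raises the complexity of a segment to a chosen level. We must do this repeatedly, without altering shorter segments, and end with a pure state.

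We generate the string block by block from a memory, as in [18]. The memory holds copies of the data, which keep those data classical in the part already emitted. In the second half of the string, each step erases two copies by a coherent form of superdense coding [19].

Fix $K,\kappa\ge1$. Let $Z=\mathbb F_2^\kappa$, and let $T$ be the set of bit strings of some fixed length. Put
$$g(j)=\max\{0,2j-2K\}.$$
Let $F$ be a nondecreasing integer function on $\{1,\dots,2K-1\}$ with $g(j)\le F(j)\le j$. Put $V_j=Z^{F(j)-g(j)}$. The parameters of the construction are $x\in Z^{2K}$, functions $h_j:V_j\to T$ for $j<2K$, and an element $h_{2K}\in T$.

**Lemma 3 (Sliding Window).** *To these parameters one can assign a unit vector $\Phi\in(\mathbb C^Z\otimes\mathbb C^T)^{\otimes2K}$ with the following properties. Here $\Phi_{\le j}$ is its reduced state on the first $j$ blocks, and $1\le j<2K$.*

*(i) For uniformly random parameters, $\mathbb E|\Phi\rangle\langle\Phi|$ is maximally mixed.*

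*(ii) $\Phi_{\le j}$ is the image of a state of $\kappa F(j)+j\log|T|$ qubits under a channel computable from $K,\kappa,|T|,j,F(j)$.*

*(iii) There are mutually orthogonal projectors $\Pi_{\bar x,v,u}$, indexed by $Z^{g(j)}\times V_j\times T$, that depend on the parameters only through $h_1,\dots,h_{j-1}$. Measuring them in $\Phi_{\le j}$ gives the outcome $\big((x_1,\dots,x_{g(j)}),v,h_j(v)\big)$, with $v$ uniformly distributed.*

**Proof.** For $j<2K$, $z\in Z^j$ and $i\le j$, set
$$y_i=\begin{cases}z_i,&i\le K,\\z_i+z_{g(i)-1},&i>K,\end{cases}\qquad v_i=(z_{g(i)+1},\dots,z_{F(i)}),$$
and let $\chi_j(z)=\sum_{K<i\le j}z_{g(i)}\cdot z_i$. Since $g(i)<i$, the map $z\mapsto y$ is a triangular bijection of $Z^j$. Define
$$\Phi_j=2^{-j\kappa/2}\sum_{z\in Z^j}(-1)^{\sum_{i\le j}x_i\cdot z_i+\chi_j(z)}\Big(\bigotimes_{i\le j}|y_i,h_i(v_i)\rangle\Big)\otimes|z_{g(j)+1},\dots,z_j\rangle.\tag{6}$$
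The last factor is the memory, and $\Phi_0=1$.

We claim that $\Phi_j$ arises from $\Phi_{j-1}$ by an isometry acting on the memory alone. For $K<j<2K$, write the old memory as $|a,a',\mu\rangle$, where $a=z_{g(j)-1}$ and $a'=z_{g(j)}$. The map is
$$|a,a',\mu\rangle\mapsto2^{-\kappa/2}\sum_{z_j}(-1)^{(x_j+a')\cdot z_j}\,|z_j+a,h_j(v_j)\rangle\otimes|\mu,z_j\rangle,$$
where $v_j$ is a part of $(\mu,z_j)$. Images with different $\mu$ or $a$ have disjoint supports. Images that differ only in $a'$ are orthogonal by orthogonality of characters. For $j\le K$, the same formula applies with $a$ and $a'$ omitted. This proves the claim.

The memory of $\Phi_{2K-1}$ is $|z_{2K-1}\rangle$. Obtain $\Phi$ by mapping it isometrically to the last block $|z_{2K-1}+x_{2K},h_{2K}\rangle$. By the claim, $\Phi_{\le j}$ is the partial trace of (6) over the memory.

To prove (i), average over $x_1,\dots,x_{2K-1}$, which removes all terms off-diagonal in $z$. The map from $(z_1,\dots,z_{2K-1},x_{2K})$ to the $Z$-components of the $2K$ blocks is a bijection. For fixed $z$, the $T$-components are independent and uniform. This gives (i).

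For (ii) and (iii), apply to $\Phi_{\le j}$ the unitary $U_j:|y\rangle\mapsto(-1)^{\chi_j(z)}|z\rangle$, which does not depend on the parameters. Put $\bar x=(x_1,\dots,x_{g(j)})$. Since $F$ is nondecreasing, $v_1,\dots,v_j$ involve only $z_1,\dots,z_{F(j)}$. Thus the registers $z_{F(j)+1},\dots,z_j$ are maximally mixed and in a product with the rest. Up to the order of the factors, the rest is
$$\frac1{|V_j|}\sum_{v\in V_j}|v\rangle\langle v|\otimes|\phi_{\bar x,v}\rangle\langle\phi_{\bar x,v}|\otimes|h_j(v)\rangle\langle h_j(v)|,\tag{7}$$
where
$$\phi_{\bar x,v}=2^{-g(j)\kappa/2}\sum_{\bar z\in Z^{g(j)}}(-1)^{\bar x\cdot\bar z}\,|\bar z\rangle\otimes|h_1(v_1),\dots,h_{j-1}(v_{j-1})\rangle,$$
with $(z_1,\dots,z_{F(j)})=(\bar z,v)$.

The state (7) occupies $\kappa F(j)+j\log|T|$ qubits. Appending maximally mixed registers and applying $U_j^*$ proves (ii). For fixed $v$, the vectors $\phi_{\bar x,v}$ are orthonormal as $\bar x$ varies. So (iii) holds with
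$$\Pi_{\bar x,v,u}=U_j^*\big(|v\rangle\langle v|\otimes|\phi_{\bar x,v}\rangle\langle\phi_{\bar x,v}|\otimes|u\rangle\langle u|\otimes\mathbf1\big)U_j.\qquad∎$$

### 5.4 Proof of Theorem 2 and Corollary 1

If $s=0$, then $\rho$ is pure. The normalized projection of its $n$-fold product vector onto $\operatorname{ran}q_n$ is close to that vector. Its segments have finite-accuracy complexity $O(\log n)$, as one sees by describing $\rho$ to precision $n^{-2}$.

Now let $s>0$, and write $\rho=W\operatorname{diag}(1-p,p)W^*$ with $W$ unitary and $0<p\le1/2$. Fix a power of two $K\ge8$, and put $|T|=K^4$ and $b=\lfloor n/2K\rfloor$. In Steps 1–4, $K$ is fixed, $n$ is large, and implied constants may depend on $K$ and $\rho$.

*Step 1: Flat pieces of the source.* Consider the Hamming weights within $\sqrt b$ of $pb$. By Chebyshev's inequality, they carry probability at least $3/4$ under $b$ independent $p$-coins. Each of these weight classes contains $2^{bs+O(\sqrt b)}$ strings.

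Choose $\kappa$ maximal such that $D=K^52^\kappa$ does not exceed the size of any of these classes. Then $\kappa=bs+O(\sqrt b)$. Cut each class into lexicographically consecutive runs of $D$ strings, discarding an incomplete last run. There are $2^{O(\sqrt b)}$ runs, of total probability at least $3/8$.

For a run $\alpha$, let $J_\alpha:\mathbb C^D\to\mathcal H_b$ list its strings and then apply $W^{\otimes b}$. Draw $\alpha$ in proportion to its probability. Since the strings in a run are equiprobable,
$$\mathbb E\,J_\alpha J_\alpha^*/D\le\tfrac83\,\rho^{\otimes b}.\tag{8}$$

*Step 2: A random string.* For $1\le i\le K$ and $1\le j<2K$, define
$$F_i(j)=\Big\lfloor\frac{2K}s\,f\Big(\frac j{2K},\frac i{K+1}\Big)\Big\rfloor.$$
By admissibility, each $F_i$ satisfies the hypotheses of Lemma 3, and $F_1\ge\dots\ge F_K$. Let $\Phi^{(i)}$ be the corresponding vectors, with independent uniform parameters. Add a flag register $\mathbb C^K$ to each block, which then has dimension $D$, and put
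$$\Xi=K^{-1/2}\sum_{i=1}^K|i\rangle^{\otimes2K}\otimes\Phi^{(i)}.$$
For $1\le j<2K$, the last flag is traced out, so
$$\Xi_{\le j}=\frac1K\sum_i|i\rangle\langle i|^{\otimes j}\otimes\Phi^{(i)}_{\le j}.\tag{9}$$
By the Cauchy–Schwarz inequality and Lemma 3(i), $\mathbb E|\Xi\rangle\langle\Xi|\le K^{2K}\mathbf1/D^{2K}$.

Draw runs $\alpha_1,\dots,\alpha_{2K}$, independently of each other and of $\Xi$, and set
$$\psi'=(J_{\alpha_1}\otimes\dots\otimes J_{\alpha_{2K}})\,\Xi\otimes(W|0\rangle)^{\otimes(n-2Kb)}.$$
By (8), $\mathbb E|\psi'\rangle\langle\psi'|\le C_K\rho^{\otimes n}$ for a constant $C_K$. Hence
$$\mathbb E\|(\mathbf1-q_n)\psi'\|^2\to0.\tag{10}$$

*Step 3: Lower bounds.* Put $c_{ij}=\lfloor\kappa F_i(j)-\sqrt n\rfloor$, and consider the pairs with $c_{ij}\ge0$. For such a pair, condition on the runs and on the functions $h_1,\dots,h_{j-1}$ of $\Phi^{(i)}$. With $J=J_{\alpha_1}\otimes\dots\otimes J_{\alpha_j}$, let
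$$\widetilde\Pi_{\bar x,v,u}=J\big(|i\rangle\langle i|^{\otimes j}\otimes\Pi_{\bar x,v,u}\big)J^*.$$
Apply Lemma 2 to the operators $\mathcal E^*_{jb,c_{ij}}(\widetilde\Pi_{\bar x,v,u})$. Here $|X||V|=2^{\kappa F_i(j)}$ and $d=2^{c_{ij}+1}$, so the square-root term tends to zero.

For the actual parameters of $\Phi^{(i)}$, put $P_{ij}=\sum_{v\in V(\bar x)}\widetilde\Pi_{\bar x,v,h_j(v)}$. By (9) and Lemma 3(iii),
$$\operatorname{Tr}(\psi'[jb]P_{ij})=\frac{1-\beta_{ij}}K,\qquad\|\mathcal E^*_{jb,c_{ij}}(P_{ij})\|=\beta'_{ij},$$
with nonnegative $\beta_{ij},\beta_{ij}'$ satisfying $\mathbb E(\beta_{ij}+\beta'_{ij})\le2K^{-4}$.

There are fewer than $2K^2$ pairs. By Markov's inequality, $\sum_{i,j}(\beta_{ij}+\beta'_{ij})\le1/K$ with probability at least $1/2$. By (10), we can fix an outcome for which, in addition, $\|(\mathbf1-q_n)\psi'\|\le1/K$. Let $\psi=q_n\psi'/\|q_n\psi'\|$. Its trace distance from $\psi'$ is at most $1/K$.

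Because the flags differ, $P=\sum_{i'\le i}P_{i'j}$ is a projector. Also $c_{i'j}\ge c_{ij}$ for $i'\le i$, so $\mathcal E_{jb,c_{ij}}$ is a restriction of $\mathcal E_{jb,c_{i'j}}$. Therefore
$$\operatorname{Tr}(\psi[jb]P)-\|\mathcal E^*_{jb,c_{ij}}(P)\|\ge\frac{i-2}K.$$
By (4),
$$QC^\delta(\psi[m])\ge\kappa F_i(j)-\sqrt n\qquad\text{if }m\ge jb,\ \ \delta<\frac{i-2}K.\tag{11}$$
For $c_{ij}<0$, this is trivial.

*Step 4: Upper bounds.* Delete from (9) the terms with flag less than $i$, and renormalize. This changes the state by $(i-1)/K$ in trace distance. By Lemma 3(ii), the remaining mixture is the output of a channel on $\kappa F_i(j)+O(1)$ qubits. The channel reads the flag and applies the corresponding decoder.

Follow it by $J$, with $W$ replaced by a unitary whose angles approximate those of $W$ to precision $n^{-2}$. Then keep the first $m\le jb$ qubits. The whole channel is described by $O(\sqrt n)$ bits, and replacing $W$ costs an error $O(1/n)$. Use (M3), and (M2) with tolerance $1/(2K)$, and add the distance between $\psi$ and $\psi'$. This gives
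$$QC^\delta(\psi[m])\le\kappa F_i(j)+O(\sqrt n)\qquad\text{if }m\le jb,\ \ \delta\ge\frac{i+1}K.\tag{12}$$

*Step 5: Passage to the limit.* Since $\kappa/n\to s/(2K)$, for large $n$ the right-hand sides of (11) and (12), divided by $n$, are within $1/K$ of $f\big(\frac j{2K},\frac i{K+1}\big)$.

Let $K=K(n)\to\infty$ slowly enough that all these estimates hold, and let $\psi_n$ be the resulting vector. Given $(t,\delta)$, both (11) and (12) can be applied to $m=\lfloor tn\rfloor$, with indices such that $j/(2K)\to t$ and $i/K\to\delta$. At a continuity point of $f$, this proves (3). ∎

**Proof of Corollary 1.** The $q_n$ of Section 5.1 are also typical for a Bernoulli source of entropy rate $s$. By Theorem 2, every admissible function is a profile.

Conversely, given unit vectors $\psi_n\in\operatorname{ran}q_n$, let $\bar f(t,\delta)$ be the limit superior of the expression in (3). It is nonincreasing in $\delta$ and obeys the required bounds by (2). By Lemma 1, $\bar f(t,\delta')\le\bar f(t',\delta)$ for $t\le t'$ and $\delta<\delta'$. Hence $\lim_{\delta'\downarrow\delta}\bar f(t,\delta')$ is admissible. For each $t$, it differs from $\bar f(t,\delta)$ at only countably many $\delta$. ∎

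### 5.5 Random typical strings

Part (a) of Theorem 3 rests on canonical typicality [20], and we include the short computation. Part (b) uses a net argument of the kind found in [8, 21].

**Proof of Theorem 3.** Let $m=\lfloor tn\rfloor$. Take $\varepsilon>0$ so small that $2\min\{t,1-t\}(s+\varepsilon)<s-\varepsilon$. Put $\lambda=2^{-n(s-\varepsilon)}$, and let $\tilde\rho$ be the part of $\rho^{(n)}$ with eigenvalues at most $\lambda$. At most $1/\lambda$ eigenvalues are removed, so $\operatorname{Tr}\tilde\rho\to1$ by (S).

Let $Q=Q^{(m)}\otimes Q^{(n-m)}$, with factors from (U) of ranks $R'$ and $R''$. Define
$$\zeta=\sqrt{\rho^{(n)}}\,\gamma,\qquad\xi=Q\sqrt{\tilde\rho}\,\gamma.$$
Both $\mathbb E\|\xi-\zeta\|^2$ and $\mathbb E\|(\mathbf1-q_n)\zeta\|^2$ tend to zero. The variable $\|\zeta\|^2$ has mean one and variance $\operatorname{Tr}(\rho^{(n)})^2$, which tends to zero by (S). Thus $\|\xi-\psi_n\|\to0$ in probability. The covariance $\Sigma=Q\tilde\rho Q$ of $\xi$ satisfies $\Sigma\le\lambda Q$ and $\|\Sigma-\rho^{(n)}\|_{\rm Tr}\to0$.

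(a) Let $\Sigma'$ and $\Sigma''$ be the marginals of $\Sigma$ on the first $m$ and the last $n-m$ sites. Wick's formula gives
$$\mathbb E\operatorname{Tr}(\xi[m]-\Sigma')^2=\operatorname{Tr}(\Sigma'')^2\le\lambda R'.$$
The operator $\xi[m]-\Sigma'$ has rank at most $R'$. Its expected squared trace norm is therefore at most $\lambda R'^2$, which tends to zero. So $\|\psi_n[m]-\rho^{(m)}\|_{\rm Tr}\to0$ in probability. For a computable source, (M3) gives $QC^{\searrow0}(\rho^{(m)})=O(\log m)$, and (M2) finishes the proof.

(b) Since $\xi[m]$ is supported in $Q^{(m)}$, we have $QC^\delta(\psi_n[m])\le m(s+\varepsilon)+O(\log n)$ with probability tending to one.

For the lower bound, put $c=\lfloor ms-3\varepsilon n\rfloor$, which is positive for small $\varepsilon$ and large $n$. Let $d=2^{c+1}$, $\mathcal E=\mathcal E_{m,c}$ and $B=\mathcal E^*(\xi[m])$. For a unit vector $\phi\in\mathcal H_{\le c}$,
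$$\langle\phi|B|\phi\rangle=\langle\gamma|A|\gamma\rangle,\qquad A=\sqrt{\tilde\rho}\,Q\big(\mathcal E(|\phi\rangle\langle\phi|)\otimes\mathbf1\big)Q\sqrt{\tilde\rho}.$$
Here $0\le A\le\lambda\mathbf1$ and $\operatorname{Tr}A\le\lambda R''$. Therefore
$$\mathbb E\,e^{\langle\gamma|A|\gamma\rangle/2\lambda}=\det(\mathbf1-A/2\lambda)^{-1}\le e^{R''}.$$
The unit sphere has a $1/4$-net of at most $9^{2d}\le e^{5d}$ points, and $\|B\|$ is at most twice the maximum of $\langle\phi|B|\phi\rangle$ over the net. By Markov's inequality and a union bound,
$$\|B\|\le4\lambda(R''+5d+n)$$
with probability at least $1-e^{-n}$.

Apply (5) to $\xi[m]$, with $R=R''$ and $\eta=1/n$. We obtain $\operatorname{Tr}(\psi_n[m]P)\to1$ in probability and, on the event above,
$$\|\mathcal E^*(P)\|\le4n\lambda R''(R''+5d+n).$$
This tends to zero, because $\lambda R''^2$ is exponentially small and $\lambda R''d\le2^{1-\varepsilon n}$. By (4), $QC^\delta(\psi_n[m])>c$ with probability tending to one. As $\varepsilon$ can be arbitrarily small, (b) follows. ∎

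### 5.6 An exceptional source

**Proof of Proposition 1.** The source is a classical binary process, viewed as a diagonal state.

For $j\ge1$, put $a_j=1+\lceil2\log(j+1)\rceil$. Since $\sum_j2^{-a_j}<1/2$, Kraft's construction gives pairwise disjoint residue classes $C_j$ modulo $2^{a_j}$, all consisting of odd numbers. Let $l_j$ be the power of two in $[j,2j)$. Divide $C_j$ into groups of $l_j$ consecutive members. This pattern has period $L_j=2^{a_j}l_j=O(j^3)$. Translate the whole arrangement, including the even sites, by a Haar-random 2-adic integer.

The translated even sites emit independent fair *data bits*. A group of $C_j$ emits $h_j(v)$, where $v$ consists of the $j^4$ data bits immediately preceding the group. The functions $h_j:\{0,1\}^{j^4}\to\{0,1\}^{l_j}$ will be chosen below. All other sites emit $0$.

This process is a factor of the product of the 2-adic odometer and a Bernoulli shift, so it is ergodic. It is determined by the translation and the data bits, which together have entropy rate $1/2$. Given the translation, half of its symbols are independent fair bits. Hence $s=1/2$.

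Put $m_j=2j^4+2L_j$ and $c_j=j^4-j^2$. For each value $o$ of the translation modulo $L_j$, the first $m_j$ sites contain a complete group of $C_j$ together with its data bits. Fix one such group. For $y\in\{0,1\}^{m_j}$, let $u_o(y)$ be the subword at this group and $v_o(y)$ the subword at its data sites.

For each $o$, apply Lemma 2 with $|X|=1$ to the images under $\mathcal E^*_{m_j,c_j}$ of the diagonal projectors onto $\{y:v_o(y)=v,\ u_o(y)=u\}$. This gives sets $V^{(o)}$. Summing over $o$, we can fix one function $h_j$ for which the bracketed quantities in that lemma add up to at most
$$\eta_j=L_j\Big(2^{1-j}+2\sqrt{2^{1-j^2}(j^4+1)}\Big).$$
Note that $\sum_j\eta_j<\infty$.

Let $G_j$ project onto the words $y$ for which some $o$ satisfies $v_o(y)\in V^{(o)}$ and $u_o(y)=h_j(v_o(y))$. Then
$$\Psi(G_j)\ge1-\eta_j,\qquad\|\mathcal E^*_{m_j,c_j}(G_j)\|\le\eta_j.$$
Let $q_n$ be the product of the commuting projectors $G_j\otimes\mathbf1$ with $\sqrt n\le m_j\le n$. It is typical, since the $\eta_j$ are summable.

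For large $n$ and any of these $j$, (4) shows that every unit vector $\psi\in\operatorname{ran}q_n$ has $QC^\delta(\psi[m])>c_j$ for all $m\ge m_j$. The claim follows from $m_{j+1}/m_j\to1$ and $c_j/m_j\to1/2$. ∎

## 6. Summary and Perspectives

The two complexities of [2] have the same rate on whole typical strings, but they separate on initial segments. For suitable typical subspaces of any ergodic source, $QC^{\searrow0}$ grows along the string as classical complexity does. For $QC^\delta$, the possible profiles in these subspaces are exactly the admissible ones. For Bernoulli sources, no other choice of typical subspaces can exclude any of these profiles.

Two questions remain. Proposition 1 shows that the set of profiles present in *every* sequence of typical subspaces depends on more than the entropy rate, and we have not determined it for general ergodic sources. One may also prescribe the complexities of several subsystems that are not nested. Lemma 3 uses the order of the sites in an essential way, and we do not know whether new constraints arise in that case.

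## References

1. A. A. Brudno, "Entropy and the complexity of the trajectories of a dynamical system", *Trans. Moscow Math. Soc.* **2** 127–151 (1983)
2. F. Benatti, T. Krüger, M. Müller, Ra. Siegmund-Schultze, A. Szkoła, "Entropy and quantum Kolmogorov complexity: a quantum Brudno's theorem", *Commun. Math. Phys.* **265** 437–461 (2006)
3. A. Berthiaume, W. van Dam, S. Laplante, "Quantum Kolmogorov complexity", *J. Comput. System Sci.* **63** 201–221 (2001)
4. C. H. Bennett, S. J. Wiesner, "Communication via one- and two-particle operators on Einstein-Podolsky-Rosen states", *Phys. Rev. Lett.* **69** 2881 (1992)
5. A. Nies, V. B. Scholz, "Martin-Löf random quantum states", arXiv:1709.08422
6. T. Bhojraj, "Prefix-free quantum Kolmogorov complexity", arXiv:2101.11686
7. R. Jain, J. Radhakrishnan, P. Sen, "A direct sum theorem in communication complexity via message compression", *Proc. ICALP* (2003)
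8. S. Bab Hadiashar, A. Nayak, "On the entanglement cost of one-shot compression", *Quantum* **4** 286 (2020)
9. M. Christandl, A. Winter, "Uncertainty, monogamy, and locking of quantum correlations", *IEEE Trans. Inform. Theory* **51** 3159–3165 (2005)
10. D. N. Page, "Average entropy of a subsystem", *Phys. Rev. Lett.* **71** 1291 (1993)
11. V. Concepcion, Y. Nomura, K. Ritchie, S. Weiss, "Page transition for the complexity of an evaporating black hole", arXiv:2607.21734
12. N. Vereshchagin, P. Vitányi, "Kolmogorov's structure functions and model selection", *IEEE Trans. Inform. Theory* **50** 3265–3290 (2004)
13. I. Bjelaković, T. Krüger, Ra. Siegmund-Schultze, A. Szkoła, "The Shannon-McMillan theorem for ergodic quantum lattice systems", *Invent. Math.* **155** 203–222 (2004)
14. A. Kaltchenko, E.-H. Yang, "Universal compression of ergodic quantum sources", *Quantum Inf. Comput.* **3** 359–375 (2003)
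15. E. Bernstein, U. Vazirani, "Quantum complexity theory", *SIAM J. Comput.* **26** 1411–1473 (1997)
16. M. Müller, "Strongly universal quantum Turing machines and invariance of Kolmogorov complexity", *IEEE Trans. Inform. Theory* **54** 763–780 (2008)
17. J. A. Tropp, "An introduction to matrix concentration inequalities", *Found. Trends Mach. Learn.* **8** 1–230 (2015)
18. C. Schön, E. Solano, F. Verstraete, J. I. Cirac, M. M. Wolf, "Sequential generation of entangled multiqubit states", *Phys. Rev. Lett.* **95** 110503 (2005)
19. A. Harrow, "Coherent communication of classical messages", *Phys. Rev. Lett.* **92** 097902 (2004)
20. S. Popescu, A. J. Short, A. Winter, "Entanglement and the foundations of statistical mechanics", *Nature Phys.* **2** 754–758 (2006)
21. P. Hayden, D. W. Leung, A. Winter, "Aspects of generic entanglement", *Commun. Math. Phys.* **265** 95–117 (2006)
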